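# The Worst-Case Cost of Following the Value-Aware Gradient in Aggregation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how long gradient descent takes to minimize the loss of Value-Aware Model Learning (VAML), whose statistical guarantee presumes an exact minimizer. The setting is a linear value function space with bounded features and a softmax transition model over $N$ equal cells. Training starts from zero weights and uses exact gradients, with step sizes below a fixed constant. Let $L^*$ be the model approximation error. For fixed $\varepsilon>0$, we prove that the loss falls to $L^*+\varepsilon$ by the time the step sizes sum to
$$\Big(1+\sqrt{1+L^*/\varepsilon}\Big)^{N+o(N)}.$$
This base is optimal for every value of the ratio $L^*/\varepsilon$: any smaller base fails once $\varepsilon$ is small enough, even in deterministic environments with at most four value features. In particular, the optimal base for lookup-table models is 2. With one value feature the time is always polynomial, and with two it can be exponential.

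## 1 INTRODUCTION

A model-based reinforcement learning agent fits a transition model $\hat{\mathcal P}$ to data and then plans with it. A value-based planner uses the model only to compute expectations of value functions. Farahmand et al. [2017] therefore proposed to measure the distance to the true kernel $\mathcal P^*$ by
$$\int \mathrm d\nu(z)\,\sup_{V\in\mathcal F}\big|(\hat{\mathcal P}_z-\mathcal P^*_z)V\big|^2, \tag{1}$$
where $z$ is a state-action pair, $\nu$ is the data distribution, and $\mathcal F$ is the value function space. The approach is called Value-Aware Model Learning (VAML).

Their Theorem 1 gives the gradient of the empirical loss for exponential families, to be used in gradient descent. Their Theorem 2 shows that the empirical minimizer has a loss of at most the model approximation error plus an $O(n^{-1/2})$ term, given $n$ samples. They leave open whether following the gradient reaches such a minimizer, since the objective need not be convex. They also remark that, with lookup tables, VAML and maximum likelihood estimation (MLE) approach the same solution in different ways.

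Consider the model of their finite MDP experiment, which splits the next states into $N$ cells and keeps one softmax weight per cell. The loss is a convex quadratic in the cell probabilities, so this looks like an easy case. However, gradient descent preserves the sum of the weights. If almost all weights drift down to $-\log\lambda$, a single cell may acquire a weight of about $N\log\lambda$. The gradient is then exponentially small, whether or not that cell is a good prediction. How far can the weights drift while the loss is still large?

We answer this question for exact gradient descent started at zero, with step sizes below a fixed constant. The answer depends on the ratio $\rho=L^*/\varepsilon$ of the approximation error to the optimization tolerance, through
$$\Lambda(\rho)=1+\sqrt{1+\rho}.$$

Section 2 sets up the problem. Section 3 proves that time $\Lambda(\rho)^{N+o(N)}$ suffices for fixed $\varepsilon$, and that no smaller base works for all small $\varepsilon$. This gives the exponential rate at which gradient descent pays for the leading constant of the oracle inequality. Reaching $c$ times the approximation error has worst-case base $1+\sqrt{c/(c-1)}$, which diverges as $c\downarrow1$. Section 4 studies how the answer depends on the value features, and Section 5 discusses earlier work.

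## 2 THE VALUE-AWARE GRADIENT FOR AGGREGATION MODELS

### 2.1 Reduction to One State-Action Pair

Unmarked norms are Euclidean. Let the state space $\mathcal X$ be finite, let $\phi:\mathcal X\to\mathbb R^p$, and let $\mathcal F=\{\phi^\top\theta:\|\theta\|\le1\}$. Partition $\mathcal X$ into $N\ge2$ cells of equal size.

Each state-action pair $z$ has its own weight vector $w\in\mathbb R^N$. The model draws cell $i$ with probability $P_i(w)=e^{w_i}/\sum_je^{w_j}$ and then draws a uniform state from that cell. This is the model in Section 5.2 of Farahmand et al. [2017]. With one state per cell, it is a lookup table.

Let $\bar\phi_i$ be the average of $\phi$ over cell $i$, and let $\mu=\mathcal P^*_z\phi$. The integrand of (1) is
$$L(w)=\|\xi(w)\|^2,\qquad \xi(w)=\sum_iP_i(w)f_i,\qquad f_i=\bar\phi_i-\mu .$$
Up to an additive constant, the empirical loss has the same form, with $\mu$ replaced by the average of the observed next-state features. The *approximation error* is $L^*=\inf_wL(w)=\|\xi^*\|^2$, where $\xi^*$ is the shortest vector in the convex hull of the $f_i$.

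Different pairs share no weights, so it is enough to study one pair. Absorbing the factor $2\nu(z)$ into the step size, gradient descent is
$$w_{k+1}=w_k-\eta_kG_k,\qquad G_{k,i}=\tfrac12\partial_iL(w_k)=P_{k,i}\langle f_i-\xi_k,\xi_k\rangle, \tag{2}$$
where $P_k=P(w_k)$ and $\xi_k=\xi(w_k)$. The *time* after $k$ steps is $t_k=\sum_{l<k}\eta_l$.

**Assumption A1.** We have $\sup_x\|\phi(x)\|\le1$, $w_0=0$, and $0<\eta_k\le\eta\le1/4$ for all $k$.

This assumption gives $\|\xi_k\|\le2$ and $\|f_i-\xi_k\|\le2$. By Lemma 9 in the appendix, it also gives
$$L(w_{k+1})\le L(w_k)-\eta_k\|G_k\|^2 . \tag{3}$$

Any vectors $f_1,\dots,f_N$ of norm at most $1/2$ come from a deterministic environment. Give cell $i$ two states with features $0$ and $2f_i$, and let every transition lead to a fixed state with feature $0$. If some $f_i$ is zero, one state per cell suffices. In these environments the empirical and population losses agree at every visited pair.

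### 2.2 A Change of Variables

Define
$$v_{k,i}=e^{-w_{k,i}},\qquad Z_k=\sum_i\frac1{v_{k,i}},\qquad h_k=\frac{\eta_k}{Z_k},\qquad \tau_k=\sum_{l<k}h_l,$$
$$a_k=1-\sum_{l<k}h_l\|\xi_l\|^2,\qquad b_k=-\sum_{l<k}h_l\xi_l .$$
We regard $\tau$ as a second clock. Advancing it by $h_k$ costs time $h_kZ_k$, so the running time is governed by the size of $Z_k$. The next result shows that $v_{k,i}$ is almost an affine function of $f_i$.

**Proposition 1.** *Under Assumption A1, we have $\prod_iv_{k,i}=1$, $Z_k\ge N$, and*
$$v_{k,i}=a_k-\langle b_k,f_i\rangle+\delta_{k,i},\qquad 0\le\delta_{k,i}\le\zeta_k:=8\eta\sqrt{\tau_k/N}. \tag{4}$$

*Proof.* The coordinates of $G_k$ sum to zero, so $\prod_iv_{k,i}=1$. The AM-GM inequality then gives $Z_k\ge N$.

Define $\delta_{k,i}$ by the equality in (4), so that $\delta_{0,i}=0$. We have $v_{k+1,i}=v_{k,i}e^{\eta_kG_{k,i}}$ and
$$v_{k,i}\eta_kG_{k,i}=h_k\langle f_i-\xi_k,\xi_k\rangle\in[-4h_k,4h_k]. \tag{5}$$
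The quantity in (5) is exactly the increment of $a_k-\langle b_k,f_i\rangle$. Moreover $|\eta_kG_{k,i}|\le1$, and $0\le e^s-1-s\le s^2$ for $|s|\le1$. Hence
$$0\le\delta_{k+1,i}-\delta_{k,i}\le4h_k\eta_k|G_{k,i}|.$$
Now $\sum_{l<k}h_l^2\le\eta\tau_k/N$, and (3) gives $\sum_l\eta_l^2\|G_l\|^2\le4\eta$. The Cauchy-Schwarz inequality finishes the proof. □

## 3 RUNNING TIME ANALYSIS OF VAML

The upper bound holds for any number of value features.

**Theorem 2.** *Let Assumption A1 hold and fix $\varepsilon>0$. If $L(w_k)>L^*+\varepsilon$ for all $k<K$, then*
$$t_K\le\frac{4N}{\varepsilon}\,\Lambda(L^*/\varepsilon)^N\exp\!\big(108\,\eta\sqrt N\,\varepsilon^{-3/4}\big).$$

The lower bound shows that the function $\Lambda$ cannot be decreased at any point.

**Theorem 3.** *Fix $\rho\ge0$ and $1<\lambda<\Lambda(\rho)$. There are $\varepsilon_0>0$ and $N_0$ with the following property. For all $N\ge N_0$ and $0<\varepsilon\le\varepsilon_0$, there is an instance with $N$ cells, a deterministic environment, four value features, and $L^*=\rho\varepsilon$, on which every run satisfying Assumption A1 has*
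$$L(w_k)>L^*+\varepsilon\qquad\text{whenever }\ t_k\le\lambda^N/\varepsilon .$$
*Three features suffice if we only require $L^*\le\rho\varepsilon$. For $\rho=0$, the model can also be taken to be a lookup table.*

To combine the two theorems, fix a constant step size $\eta\le1/4$. Let $K(N,\varepsilon,\rho)$ be the worst-case number of iterations needed to reach loss $L^*+\varepsilon$, over instances with $N$ cells and $L^*=\rho\varepsilon$. Then
$$\lim_{\varepsilon\downarrow0}\,\liminf_{N\to\infty}K^{1/N}=\lim_{\varepsilon\downarrow0}\,\limsup_{N\to\infty}K^{1/N}=1+\sqrt{1+\rho}.$$

A few remarks follow. First, the target $L\le cL^*$ corresponds to $\rho=1/(c-1)$. For example, coming within a factor of two of the best model has base $1+\sqrt2$. Second, the base grows with the approximation error, and approximation error is the situation in which Farahmand et al. [2017] find VAML preferable to MLE. Third, more data do not help, because the hard instances have no estimation error. Finally, $\varepsilon_0$ does not depend on $N$, but our construction makes it very small when $\lambda$ is close to $\Lambda(\rho)$.

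### 3.1 The Upper Bound

The proof compares the current iterate with a weighted sum of all the earlier distributions.

*Proof of Theorem 2.* We may assume $K\ge1$, so $\varepsilon<4$. Write $\Lambda=\Lambda(L^*/\varepsilon)$, $\ell=L^*+\varepsilon$ and $\zeta=\zeta_K$. We bound $t_K=\sum_{k<K}h_kZ_k$.

By (4) and (5), $v_{k,i}\ge1-4\tau_k$. Steps with $\tau_k\le1/8$ therefore have $Z_k\le2N$. Their values of $h_k$ sum to at most $1/8+1/(4N)\le1/4$, so they contribute at most $N/2$ to $t_K$.

Now fix $k<K$ with $\tau_k>1/8$, and define
$$q_i=\sum_{l<k}h_lP_{l,i},\qquad U=\sum_iq_iv_{k,i},\qquad W=\sum_{l<k}h_l\langle P_l,v_l\rangle=\sum_{l<k}\frac{Nh_l}{Z_l}.$$
The steps with $\tau_l\le1/8$ already give $W\ge1/16$.

**Bounding $Z_k$ through $U/W$.** The geometric mean is superadditive, and the geometric mean of $P_l$ is $1/Z_l$. Hence $\prod_iq_i\ge(W/N)^N$. For each $j$, the AM-GM inequality gives
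$$\frac1{v_{k,j}}=\prod_{i\ne j}v_{k,i}=\frac{q_j}{\prod_iq_i}\prod_{i\ne j}q_iv_{k,i}\le q_j\Big(\frac NW\Big)^N\Big(\frac U{N-1}\Big)^{N-1}.$$
Summing over $j$ and using $\sum_jq_j=\tau_k$, we get
$$Z_k\le eN\tau_k\,U^{N-1}/W^N. \tag{6}$$

**Estimating $U$ and $W$.** Put $\tilde a=a_k+\zeta$, $B=\|b_k\|$ and $\tilde W=W+\zeta\tau_k$. Since $\sum_iq_if_i=-b_k$, equation (4) gives
$$U\le\tilde a\tau_k+B^2. \tag{7}$$
It also gives
$$W\ge\sum_{l<k}h_l\big(a_l-\langle b_l,\xi_l\rangle\big)=\frac{B^2}2+\sum_{l<k}h_l\frac{a_l+a_{l+1}}2,$$
where the equality follows by expanding $\|b_{l+1}\|^2-\|b_l\|^2$. Because $a_l\ge a_k+\ell(\tau_k-\tau_l)$ for $l\le k$, we conclude that
$$\tilde W\ge\tilde a\tau_k+\tfrac12\ell\tau_k^2+\tfrac12B^2. \tag{8}$$

We also need a lower bound on $\tilde a$. Let $D_l=a_l-\langle b_l,\xi^*\rangle$. For $l<K$,
$$D_l-D_{l+1}=h_l\langle\xi_l,\xi_l-\xi^*\rangle\ge\tfrac12h_l\big(\|\xi_l\|^2-L^*\big)\ge\tfrac12h_l\varepsilon .$$
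Averaging (4) at step $K$ with convex weights that represent $\xi^*$ shows that $D_K+\zeta>0$. Therefore
$$\tilde a\ge-\sqrt{L^*}\,B+\tfrac12\varepsilon(\tau_K-\tau_k). \tag{9}$$

**The constant $\Lambda$.** By its definition, $(\Lambda-1)^2=\ell/\varepsilon$ and $\Lambda(\Lambda-2)=L^*/\varepsilon$. From (7), (8) and (9),
$$\begin{aligned}\Lambda\tilde W-U&\ge-(\Lambda-1)\sqrt{L^*}\,B\tau_k+\tfrac12\Lambda\ell\tau_k^2+\tfrac12(\Lambda-2)B^2\\&=\tfrac12\Big(\sqrt{\Lambda\ell}\,\tau_k-\sqrt{\Lambda-2}\,B\Big)^2\ \ge\ 0.\end{aligned} \tag{10}$$
Inequalities (8) and (9) also give
$$\tilde W\ge\tfrac12\big(B-\sqrt{L^*}\tau_k\big)^2+\tfrac12\varepsilon\tau_k\tau_K\ge\tfrac12\varepsilon\tau_k\tau_K. \tag{11}$$

**The discretization error.** Let $\chi=27\eta N^{-1/2}\varepsilon^{-3/4}$. Using $\tau_k\le\tau_K$, then (11), and then $2W^{1/4}\ge1$, we get
$$\tilde W-W\le\frac{8\eta}{\sqrt N}(\tau_k\tau_K)^{3/4}\le\frac{8\eta}{\sqrt N}\Big(\frac{2\tilde W}\varepsilon\Big)^{3/4}\le\chi W^{1/4}\tilde W^{3/4}.$$
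Dividing by $W^{1/4}\tilde W^{3/4}$ shows that $(\tilde W/W)^{1/4}\le1+\chi$. We substitute this, (10) and (11) into (6) and obtain
$$Z_k\le\frac{2eN\Lambda^{N-1}e^{4N\chi}}{\varepsilon\tau_K}.$$
Since $\Lambda\ge2$, summing over $k$ gives $t_K\le N/2+eN\Lambda^Ne^{4N\chi}/\varepsilon$. The theorem follows because $\varepsilon<4\le\Lambda^N$. □

### 3.2 The Lower Bound

In the hard instances, almost all cells share one of a few feature vectors, and a bounded number of cells are exceptional. We describe such instances by their limit as $N\to\infty$.

A *template* consists of *common* vectors $C_1,\dots,C_g$ and *rare* vectors $R_0,\dots,R_m$. Its $N$-cell version $f_1^\circ,\dots,f_N^\circ$ lists each rare vector once and divides the other cells as evenly as possible among the common vectors.

Let $H_0(b)$ be the unique $a>\max_j\langle b,C_j\rangle$ with $\prod_j(a-\langle b,C_j\rangle)=1$, and set
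$$H_\infty(b)=\max\{H_0(b),\langle b,R_0\rangle,\dots,\langle b,R_m\rangle\}. \tag{12}$$

A *route* is a Lipschitz path $\beta$ on an interval $[0,\bar\tau]$ with three properties:

1. $\beta(0)=0$.
2. For almost every $\tau$, the vector $-\dot\beta(\tau)$ is a subgradient of $H_\infty$ at $\beta(\tau)$.
3. At $\beta(\bar\tau)$, the last term in (12) is strictly larger than all the others.

The *height* of the route is $\prod_j\langle\beta(\bar\tau),R_m-C_j\rangle^{1/g}$. By the third property, these factors are positive and the height exceeds 1. If a template is multiplied by $s>0$, then $\beta(s^2\tau)/s$ is a route of the same height.

We need two propositions, which we prove after deducing the theorem.

**Proposition 4.** *Suppose that a template has a route of height greater than $\lambda\ge1$, and let $\ell<\|R_m\|^2$. There are $\sigma>0$ and $N_0$ such that the following holds. If Assumption A1 holds, $N\ge N_0$, and $\max_i\|f_i-f_i^\circ\|\le\sigma$, then $L(w_k)>\ell$ whenever $t_k\le\lambda^N$. The template may be padded with any number of zero coordinates without changing $\sigma$ or $N_0$.*

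**Proposition 5.** *Let $0\le\kappa<1$ and $1<\lambda<1+(1-\kappa^2)^{-1/2}$. There is a template in $\mathbb R^3$ with one common vector, with $R_m\ne0$ and $\|R_0\|\le\kappa\|R_m\|$, that has a route of height greater than $\lambda$.*

*Proof of Theorem 3.* Fix $\lambda'\in(\lambda,\Lambda(\rho))$. If $\rho=0$, take $\kappa=0$. Otherwise take $\kappa^2<\rho/(1+\rho)$ large enough that $1+(1-\kappa^2)^{-1/2}>\lambda'$. Apply Proposition 5 with $\lambda'$, and scale the template so that its vectors have norm at most $1/4$. By the choice of $\kappa$, there is $\varepsilon_0>0$ with
$$\kappa^2\|R_m\|^2\le\rho\varepsilon_0,\qquad(1+\rho)\varepsilon_0<\|R_m\|^2 .$$

The $N$-cell version has $L^*\le\|R_0\|^2\le\rho\varepsilon_0$. By Proposition 4, for large $N$ its loss exceeds $(1+\rho)\varepsilon_0$ up to time $(\lambda')^N$.

Multiply all vectors by $s=\sqrt{\varepsilon/\varepsilon_0}$. This multiplies the loss by $s^2$, and it changes (2) in the same way as multiplying the step sizes by $s^2$. The new instance has $L^*\le\rho\varepsilon$, and its loss exceeds $(1+\rho)\varepsilon$ up to time $\varepsilon_0(\lambda')^N/\varepsilon$. This time is at least $\lambda^N/\varepsilon$ for all $N$ beyond a threshold that does not depend on $\varepsilon$.

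To make the approximation error exactly $\rho\varepsilon$, append the same fourth coordinate $\sqrt{\rho\varepsilon-L^*}\le1/4$ to every $f_i$. This adds a constant to $L$ and leaves the gradient unchanged. Section 2.1 realizes the vectors by a deterministic environment. If $\rho=0$, then $R_0=0$ and a lookup table suffices. □

*Proof of Proposition 4.* In this proof, $o(1)$ denotes a quantity that vanishes as $N\to\infty$ and $\sigma\to0$, uniformly over instances and step sizes.

**The potential.** Let $H(b)$ be the unique $a>\max_i\langle b,f_i\rangle$ with $\prod_i(a-\langle b,f_i\rangle)=1$. We claim that $H=H_\infty+o(1)$ uniformly on bounded sets.

Suppose first that $f_i=f_i^\circ$, and fix $b$. If $a>H_\infty(b)$, the product tends to infinity with $N$. If $\max_i\langle b,f_i\rangle<a<H_\infty(b)$, then $a<H_0(b)$ and the product tends to zero. This proves pointwise convergence. Next, changing every $\langle b,f_i\rangle$ by at most $s$ changes $H(b)$ by at most $s$. So the functions are uniformly Lipschitz, which makes the convergence uniform on bounded sets. For the same reason, replacing $f_i^\circ$ by $f_i$ changes $H(b)$ by at most $\sigma\|b\|$. This proves the claim.

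For any $b$, the positive numbers $u_i=H(b)-\langle b,f_i\rangle$ have product 1. By the AM-GM inequality,
$$H(b)-\langle b,\xi_k\rangle=\frac1{Z_k}\sum_i\frac{u_i}{v_{k,i}}\ge\frac N{Z_k}=\langle P_k,v_k\rangle\ge a_k-\langle b_k,\xi_k\rangle .$$
Proposition 1 also gives $H(b_k)\le a_k+\zeta_k$. Therefore
$$H(b)\ge H(b_k)+\langle\xi_k,b-b_k\rangle-\zeta_k. \tag{13}$$

**The iterates follow the route.** Fix $K$ with $t_K\le\lambda^N$. Later steps do not affect $w_K$, so we may assume that $\eta_k=1/4$ for $k\ge K$. Then $\tau_k\to\infty$. Otherwise (4) would bound every $v_{k,i}$ from above, hence also from below because their product is 1, and $h_k$ would stay bounded away from zero.

Let $b(\tau)$ interpolate the points $(\tau_k,b_k)$ linearly. Consider $\tau\le\bar\tau$ with $\tau_k<\tau<\tau_{k+1}$. For almost every such $\tau$, the route satisfies
$$H_\infty(b_k)\ge H_\infty(\beta)-\langle\dot\beta,b_k-\beta\rangle .$$
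Add this to (13) at $b=\beta(\tau)$. Since $\|b_k\|\le2\bar\tau$ and $\zeta_k=o(1)$, we get $\langle\xi_k+\dot\beta,b_k-\beta\rangle\ge-o(1)$. Also $\|b(\tau)-b_k\|\le1/(2N)$. Hence
$$\frac{\mathrm d}{\mathrm d\tau}\tfrac12\|b-\beta\|^2=-\langle\xi_k+\dot\beta,b-\beta\rangle\le o(1),$$
and $\|b-\beta\|=o(1)$ throughout $[0,\bar\tau]$.

**The last part of the route is slow.** By continuity, we can choose $s\in(0,\bar\tau)$, $c>0$, and positive numbers $\lambda_1,\dots,\lambda_g$ with geometric mean $\bar\lambda>\lambda$, such that on $J=[\bar\tau-s,\bar\tau]$,
$$\langle\beta,R_m-R_j\rangle\ge2c\quad(j<m),\qquad\langle\beta,R_m-C_j\rangle\ge\lambda_j+c\quad(j\le g).$$

Let $\star$ be the cell assigned to $R_m$, and let $\tau_k\in J$. By (4),
$$v_{k,i}>v_{k,i}-v_{k,\star}\ge\langle b_k,f_\star-f_i\rangle-\zeta_k .$$
So for large $N$ and small $\sigma$, we have $v_{k,i}\ge c$ on the other rare cells and $v_{k,i}\ge\lambda_j$ on the cells assigned to $C_j$. For a constant $c'>0$ independent of $N$, it follows that
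$$Z_k\ge\frac1{v_{k,\star}}=\prod_{i\ne\star}v_{k,i}\ge c'\bar\lambda^N .$$
Consequently $1-P_{k,\star}=\sum_{i\ne\star}1/(v_{k,i}Z_k)=o(1)$, and $L(w_k)=\|R_m\|^2+o(1)>\ell$.

Let $k_1$ and $k_2$ be the first and last indices with $\tau_k\in J$. Since $h_k\le1/(4N)$, we have $\tau_{k_2}-\tau_{k_1}\ge s/2$ for large $N$. Hence $t_{k_2}\ge\frac12sc'\bar\lambda^N>\lambda^N\ge t_K$. So $K<k_2$, and (3) gives $L(w_K)\ge L(w_{k_2})>\ell$. □

It remains to build the route. Its projection to a plane runs close to a circle through the origin and then leaves near a tangent. We first draw this path, and then choose rare vectors that make it a subgradient flow.

*Proof of Proposition 5.* Fix $\lambda<\lambda_1<\lambda_2<1+(1-\kappa^2)^{-1/2}$.

**A planar polygon.** The supremum of $\cos\omega+\kappa(1-\kappa^2)^{-1/2}\sin\omega$ over $\omega\in(0,\pi/2)$ is $(1-\kappa^2)^{-1/2}$. We can therefore fix $\omega$ in this interval with
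$$\lambda_2<1+\cos\omega+\kappa(1-\kappa^2)^{-1/2}\sin\omega . \tag{14}$$
For an integer $m\ge3$, let $\theta=(\pi-\omega)/(m-1)$ and $\mathbf e=(1,0)$. Define
$$y_j=\mathbf e+(\cos\theta)^j(-\cos j\theta,\ \sin j\theta)\quad(0\le j<m),\qquad y_m=\lambda_2\mathbf e .$$
Then $y_0=0$. For $1\le j<m$, we have $y_j-y_{j-1}=(\cos\theta)^{j-1}(\sin\theta)\,n_j$, where $n_j=(\sin j\theta,\cos j\theta)$. Direct computation gives
$$\begin{aligned}\langle n_j,y_j\rangle&=\sin j\theta>0,\\ \langle n_j,y_l-y_j\rangle&=(\cos\theta)^l\sin\big((l-j)\theta\big)>0\qquad(j<l<m),\\ \langle n_j,y_m/\lambda_1-y_j\rangle&=(\lambda_2/\lambda_1-1)\sin j\theta>0.\end{aligned} \tag{15}$$

Write $y_{m-1}=(y',y'')$. This point tends to $(1+\cos\omega,\sin\omega)$ as $m\to\infty$. By (14), we can fix $m$ so large that $y',y''>0$ and $\lambda_2-y'<\kappa(1-\kappa^2)^{-1/2}y''$. The last inequality implies $\lambda_2-y'<\kappa\|y_m-y_{m-1}\|$.

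Set $u=\kappa\|y_m-y_{m-1}\|\mathbf e$. Both coordinates of $u-(y_m-y_{m-1})$ are positive, so this vector has a positive inner product with both $y_{m-1}$ and $y_m$.

**Lifting to three dimensions.** For $M>0$, define
$$\bar z_j=(1,My_j)\quad(j<m),\qquad\bar z_m=(\lambda_1,My_m),\qquad d=\bar z_m-\bar z_{m-1},\qquad\bar u=(0,Mu).$$
Then $\|\bar u\|\le\kappa\|d\|$. By the previous paragraph, we can fix $M$ so large that
$$\langle\bar u-d,\bar z_{m-1}\rangle>0\quad\text{and}\quad\langle\bar u-d,\bar z_m\rangle>0. \tag{16}$$

**The template.** Let $\gamma>0$ be small. All asymptotic notation below refers to $\gamma\to0$. Take the single common vector $C=(-1,0,0)$, so that $H_0(b)=1+\langle b,C\rangle$. Put
$$R_0=-\gamma^m\bar u,\qquad R_m=-\gamma^md .$$

Let $\alpha_j=\gamma^{j+1}$ for $0\le j\le m-2$. Let $\alpha_{m-1}=O(\gamma^m)$ solve the linear equation $\alpha=\langle R_m,\bar z_{m-1}+\alpha C\rangle$. Define
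$$z_j=\bar z_j+\alpha_jC\quad(j<m),\qquad z_m=z_{m-1}+d .$$
Then $z_j\to\bar z_j$ for all $j$. Moreover, $H_0(z_j)=\alpha_j$ for $j<m$, and $\langle z_{m-1},R_m\rangle=\alpha_{m-1}$.

For $1\le j<m$, consider the affine function
$$A_j(b)=\alpha_j-(\alpha_{j-1}-\alpha_j)\frac{\langle z_j-z_{j-1},\,b-z_j\rangle}{\|z_j-z_{j-1}\|^2}.$$
It equals $\alpha_{j-1}$ at $z_{j-1}$ and $\alpha_j$ at $z_j$. Uniformly on bounded sets,
$$\gamma^{-j}A_j(b)\longrightarrow-\frac{\langle\bar z_j-\bar z_{j-1},\,b-\bar z_j\rangle}{\|\bar z_j-\bar z_{j-1}\|^2}. \tag{17}$$
By (15), this limit is positive at $0$. It is negative at $\bar z_l$ for $j<l<m$, and at $\bar z_m/\lambda_1$.

In particular, $s_j:=A_j(0)$ lies in $(0,1)$ for small $\gamma$. The function $A_j-s_jH_0$ is linear, so we can define $R_j$ by
$$A_j(b)=s_jH_0(b)+(1-s_j)\langle b,R_j\rangle. \tag{18}$$
This completes the template, and it ensures that $A_j\le H_\infty$ everywhere.

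**The values at the vertices.** We claim that $H_\infty(z_l)=\alpha_l$ for $0\le l<m$ and small $\gamma$. Since $H_0(z_l)=\alpha_l$, we must show that no rare term exceeds $\alpha_l$. For $1\le j<m$, it suffices by (18) to check that $A_j(z_l)\le\alpha_l$. There are three cases.

- If $l\in\{j-1,j\}$, equality holds.
- If $l\le j-2$, then $A_j(z_l)=O(\gamma^j)$, while $\alpha_l\ge\gamma^{j-1}$.
- If $l>j$, then $\gamma^{-j}A_j(z_l)$ has a negative limit, while $\gamma^{-j}\alpha_l\to0$.

The terms of $R_0$ and $R_m$ are $O(\gamma^m)$, so they are below $\alpha_l$ when $l\le m-2$. For $l=m-1$, inequality (16) gives $\langle z_l,R_0\rangle<\langle z_l,R_m\rangle=\alpha_l$. This proves the claim.

At $z_m$, the term $\langle z_m,R_m\rangle=O(\gamma^m)$ is strictly the largest in (12). Indeed, $H_0(z_m)\to1-\lambda_1<0$, and (16) handles $R_0$. For $1\le j<m$, let $\tilde z$ be $z_m$ divided by its first coordinate. Then $H_0(\tilde z)=0$ and $\tilde z\to\bar z_m/\lambda_1$. By (17) and (18), $\gamma^{-j}\langle z_m,R_j\rangle$ has a negative limit, as required.

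**The route.** Assign the affine functions $H_0,A_1,\dots,A_{m-1},\langle\cdot,R_m\rangle$, in this order, to the segments of the polygon $0,z_0,z_1,\dots,z_m$. Each function is at most $H_\infty$ everywhere and equals $H_\infty$ at both ends of its segment. Since $H_\infty$ is convex, they agree on the whole segment. The gradient of the affine function is therefore a subgradient of $H_\infty$ there.

In each case, the negative gradient is a positive multiple of the segment's direction. Traversing each segment with that velocity gives a route. Its height is $\langle z_m,R_m-C\rangle$, which tends to $\lambda_1>\lambda$. □

## 4 ON THE ROLE OF THE VALUE FEATURES

For lookup tables, three features already give every base below 2. In this section we look at fewer features, and at features rich enough to determine the transition probabilities.

### 4.1 One Feature

**Proposition 6.** *If $p=1$ and Assumption A1 holds, then $L(w_k)-L^*\le4N^2/t_k$ for all $k\ge1$.*

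*Proof.* We adapt the bandit argument of Mei et al. [2020a]. The case $\xi_0=0$ is trivial, so by symmetry assume $\xi_0>0$. Lemma 9 gives $|\xi_{k+1}-\xi_k|\le\eta_k|\xi_k|/2$, so $\xi_k>0$ for all $k$.

Let cell 1 have the smallest $f_i$. If it has the largest weight, then by (2) it also receives the largest increment. By induction, $P_{k,1}\ge1/N$.

Put $E_k=L(w_k)-L^*$. Since $\xi^*=\max\{f_1,0\}$,
$$|G_{k,1}|\ge\xi_k(\xi_k-\xi^*)/N\ge E_k/(2N).$$
Now (3) gives $1/E_{k+1}\ge1/E_k+\eta_k/(4N^2)$, and summing proves the result. □

### 4.2 Two Features

**Proposition 7.** *There are $\lambda>1$ and $\varepsilon_0>0$ such that, for all large $N$, some deterministic lookup-table instance with $N$ states and $p=2$ has $L(w_k)>\varepsilon_0$ whenever $t_k\le\lambda^N$, for every run satisfying Assumption A1.*

*Proof.* By scaling and Proposition 4, it suffices to find a planar template that has a route, with rare vectors $R_0=0$ and $R_1\ne0$. Take $C_1=(-1,0)$ and $C_2=(-1,-2)$, so that
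$$H_0(s,y)=-s-y+\sqrt{1+y^2}.$$

The gradient flow of this convex function from the origin is $\beta(\tau)=(\tau,y(\tau))$, where $\dot y=1-y/\sqrt{1+y^2}$ is positive and strictly decreasing. Since $\|\dot\beta\|\ge1$, the value $H_0(\beta)$ reaches zero at some time $T\in(0,1]$. Choose $c$ with $\dot y(T)<c<y(T)/T$, and put $d=(c,-1)$. Then
$$\langle d,\beta(T)\rangle<0<\langle d,\dot\beta(T)\rangle .$$

For $T'<T$ close to $T$, let $z=\beta(T')$ and $R_1=H_0(z)\,d/\langle d,z\rangle$. This vector is a negative multiple of $d$, and it tends to zero as $T'\uparrow T$. Once $\|R_1\|<1$, the difference $H_0(\beta)-\langle\beta,R_1\rangle$ is decreasing in $\tau$ and vanishes at $T'$. Hence $H_\infty=H_0$ along the path up to $T'$.

At $z$, the derivative of $H_0-\langle\cdot,R_1\rangle$ in the direction $d$ is $-\langle\dot\beta(T')+R_1,d\rangle$. This is negative when $T'$ is close to $T$. Continue the path from $z$ with velocity $-R_1$ for a short time. On this extension $\langle\cdot,R_1\rangle>\max\{H_0,0\}$, so the resulting path is a route. □

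### 4.3 Features That Determine the Model

The slow convergence persists when VAML and MLE have the same unique solution and the loss is well conditioned as a function of the probabilities.

**Proposition 8.** *For each $1<\lambda<2$, there are $c_1,c_2,\varepsilon_0>0$ with the following property. For all large $N$, there is a lookup-table instance with $N+3$ features and a true next-state distribution $P^*$ of full support, whose population loss satisfies*
$$c_1\|P(w)-P^*\|^2\le L(w)\le c_2\|P(w)-P^*\|^2\qquad\text{for all }w,$$
*and on which every run satisfying Assumption A1 has $L(w_k)>\varepsilon_0$ whenever $t_k\le\lambda^N$.*

*Proof.* Take the template of Proposition 5 with $\kappa=0$, scaled so that its vectors have norm at most $1/4$. Let $\sigma$ come from Proposition 4 with $\ell=\varepsilon_0=\|R_m\|^2/2$, and put $s=\min\{\sigma,1\}/3$.

Let $\phi(i)=(f_i^\circ,s\mathbf e_i)$, where $\mathbf e_i$ is the $i$th basis vector of $\mathbb R^N$. Let $P^*$ mix the point mass at the cell of $R_0=0$, with weight $1-s$, and the uniform distribution, with weight $s$. Then $\|\mu\|\le2s$ and $\|f_i-f_i^\circ\|\le3s$, so Proposition 4 applies.

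Finally, since $P-P^*$ sums to zero,
$$L=s^2\|P-P^*\|^2+\Big\|\sum_i(P_i-P_i^*)(f_i^\circ-C)\Big\|^2 .$$
The sum has at most $m+1$ nonzero terms, so we may take $c_1=s^2$ and $c_2=m+2$. □

## 5 DISCUSSION AND FUTURE WORK

For aggregation models under Assumption A1, gradient descent drives the VAML loss to its infimum whenever the step sizes have an infinite sum. We have determined the worst-case exponential rate of the time this takes, in the limit of small tolerance, for every ratio of approximation error to tolerance.

The lower bounds concern this particular algorithm, and the underlying optimization problem is easy. Appendix A.2 recalls that deleting the factor $P_{k,i}$ from (2) gives excess loss at most $2\log N/k$. It also recalls that, for lookup tables, gradient descent on the log-loss reaches VAML loss $\varepsilon$ in $O(N\log^2(N/\varepsilon)/\varepsilon)$ steps. Thus the MLE gradient can reduce the value-aware loss exponentially faster than the value-aware gradient does.

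Later work on value-aware learning includes an iterative variant [Farahmand, 2018], the connection with the Wasserstein distance [Asadi et al., 2018], value equivalence [Grimm et al., 2020], and the calibration of sampled losses [Voelcker et al., 2025]. These works study the losses and their minimizers. We are not aware of an earlier worst-case running time bound for the VAML gradient.

The closest results are on softmax policy gradient. For a linear objective of a single softmax, Mei et al. [2020a] prove a rate of $O(N^2/k)$ from the uniform distribution, and Mei et al. [2020b] show that poor initializations cause slow escape. Li et al. [2021] prove a lower bound from uniform initialization that is doubly exponential in the effective horizon, using a chain of interacting softmax policies. Our setting has one softmax, a convex quadratic objective and a uniform start, and the bases of the upper and lower bounds match. Varre et al. [2026] study the same squared loss with the features trained as well, and ask when the softmax concentrates.

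Several of our tools are borrowed. The variables $e^{-w_i}$ are used for softmax flows by Barzdukas et al. [2026], and they appear in a potential function of Varre et al. [2026]. The conservation of $\sum_iw_i$ is standard, as is the comparison of subgradient flows through monotonicity [Brézis, 1973]. The second inequality in (15) makes the spiral part of our polygon a self-contracted curve [Daniilidis et al., 2010]. Durand-Cartagena and Lemenant [2019] realize sufficiently regular curves of this kind as convex gradient flows. Proposition 5 needs the more restrictive form (12).

We have not determined the optimal base for two features. Our results also do not cover other initializations, Monte Carlo gradients, or ADAM, which Farahmand et al. [2017] use in their experiments.

## A AUXILIARY RESULTS

### A.1 Smoothness

**Lemma 9.** *If $\sup_x\|\phi(x)\|\le1$, then $\xi$ is $2^{-1/2}$-Lipschitz in $w$, and $L/2$ is $5/2$-smooth. Consequently, (3) holds for $\eta_k\le1/4$.*

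*Proof.* Let $u$ be a unit vector and $\bar u=\langle P,u\rangle$. The first two derivatives of $\xi$ along $u$ are
$$\xi'=\sum_iP_i(u_i-\bar u)(f_i-\xi),\qquad\xi''=\sum_iP_i(u_i-\bar u)^2(f_i-\xi).$$
The variance of $u$ under $P$ is at most $(\max_iu_i-\min_iu_i)^2/4\le1/2$. Also $\sum_iP_i\|f_i-\xi\|^2\le\sum_iP_i\|\bar\phi_i\|^2\le1$. Hence $\|\xi'\|^2\le1/2$ and $\|\xi''\|\le1$.

The second derivative of $L/2$ is $\|\xi'\|^2+\langle\xi,\xi''\rangle$, which is at most $5/2$ in absolute value. Taylor's theorem gives
$$L(w_{k+1})\le L(w_k)-\big(2\eta_k-\tfrac52\eta_k^2\big)\|G_k\|^2,$$
which implies (3). □

### A.2 Two Faster Updates

The following is a special case of Theorem 3.1 of Lu et al. [2018].

**Lemma 10.** *Let $D$ be half the squared Euclidean distance on $\mathbb R^N$, or the KL divergence on the simplex. Let $F$ be convex and differentiable, with $F(u')\le F(u)+\langle\nabla F(u),u'-u\rangle+D(u',u)$ for all $u,u'$. Then the iterates $u_{k+1}=\operatorname{argmin}_u\{\langle\nabla F(u_k),u\rangle+D(u,u_k)\}$ satisfy $F(u_k)\le F(u)+D(u,u_0)/k$ for every $u$.*

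First take $F(P)=\frac12\|\sum_iP_if_i\|^2$ on the simplex, with a uniform start. Pinsker's inequality verifies the hypothesis. The iteration is the exponentiated gradient method [Kivinen and Warmuth, 1997], which is (2) with a unit step and without the factor $P_{k,i}$. Lemma 10 gives $L-L^*\le2\log N/k$.

Next consider a lookup table with $F(w)=\mathsf{KL}(P^*\|P(w))$, which is convex and 1-smooth, and start at $w_0=0$. For $\varepsilon\le1$, put $s=\varepsilon/8$ and $u_i=\log((1-s)P_i^*+s/N)$. Then $F(u)\le2s$ and $\|u\|^2\le N\log^2(N/s)$. Pinsker's inequality gives $L\le2F$. Hence unit-step gradient descent on the log-loss has $L\le\varepsilon$ once $k\ge2N\log^2(8N/\varepsilon)/\varepsilon$.
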